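# Optimal Regret for Model-Free Cooperative Filtering under Arbitrary Delays and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of the output of an unknown, marginally stable linear Gaussian system, aided by an external sensor whose data arrive asynchronously. For a constant delay $d$, Qian and Zheng proved a regret bound of $\operatorname{poly}(d,\log(1/\delta))\log^3N$ over $N$ steps, with probability $1-\delta$. We improve this to $O(\log(N/\delta))$ with a constant independent of the delay. The same bound holds for every arrival schedule, so external measurements may have unbounded and time-varying delays, arrive out of order, or be lost. The benchmark is the optimal model-based predictor for that schedule. A lower bound shows that the order $\log N$ is optimal for every schedule. The predictor is a tempered Bayesian average, and its analysis needs no persistent excitation, detectability or diagonalizability. Under the assumptions of Qian and Zheng, a randomized version attains the same rate with polylogarithmic amortized computation per step.

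## 1 Introduction

A sensor can often forecast its own output better by using measurements taken elsewhere. When the dynamics are known, Kalman filtering [2] gives the best way to do so, even if the network delays or drops packets [3, 4]. When they are unknown, the sensor must also learn how the two streams are related, and the network determines which data it can learn from.

We consider the system

$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad y_k^{\rm e}=C^{\rm e}x_k+v_k^{\rm e},\tag{1}
$$

with state $x_k\in\mathbb R^n$, local output $y_k\in\mathbb R^m$ and external output $y^{\rm e}_k\in\mathbb R^{\tilde m}$. The matrices and noise covariances are unknown. Qian and Zheng [1] treated the case in which every external output arrives exactly $d$ steps late. The optimal predictor is then asymptotically time invariant, and they learn it by least squares with regret $\operatorname{poly}(d,\log(1/\delta))\log^3N$. This leaves a basic question: *what is the optimal regret, and does asynchrony have to increase it?*

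### 1.1 Our contributions

- **An inequality valid for all arrival schedules.** We bound the cumulative squared error of a tempered Bayesian average by its marginal likelihood, with no truncation of the unbounded outputs (Theorem 1).

- **Optimal regret, independent of the delay.** We prove regret $O(\log(N/\delta))$, simultaneously for all $N$ and with one constant for all schedules (Theorem 2). This improves [1, Theorem 2] in the horizon, the delay and the confidence level, under weaker assumptions. Every schedule admits an $\Omega(\log N)$ lower bound (Theorem 3).

- **A sharper guarantee for cooperation.** The learner beats the optimal local predictor once the cumulative value of the external data exceeds a multiple of $\log(N/\delta)$ (Corollary 1).

- **Tuning and computation.** A version with no tuning parameter keeps the $\log N$ rate (Theorem 4). Another version uses $N\operatorname{polylog}(N/\delta)$ arithmetic operations in total (Theorem 5). The exponent of this polylogarithm grows with the system size, so least squares remains much cheaper in practice.

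### 1.2 Related works

- **Prediction with delayed or missing data.** Filters for known systems with losses and random delays are studied in [3, 4]. Anava, Hazan and Zeevi [5] obtain sublinear regret against autoregressive predictors with missing data. The closest work is [1], whose bound is the best we know of for model-free cooperative filtering.

- **Model-free online prediction.** For a single stream, polylogarithmic regret against the Kalman filter is proved in [6–9]. More recently, Ye et al. [10] obtained $O(\log^4N)$ for stable systems by gradient descent. Pai and Zheng [11] obtained $O(\log^2N)$ under bounded nonstochastic noise, given either the model or a real spectrum. Asymptotic logarithmic rates for ARMAX models, under further conditions, go back to Lai and Ying [12].

- **Bayesian mixtures.** Logarithmic redundancy of parametric mixtures under the logarithmic loss is classical [13, 14]. So are tempered posteriors and their analysis through Hellinger affinities and prior mass [15–17]. Aggregation over discretized system parameters is mentioned in [18]. We use these ideas, together with the Cayley–Hamilton cancellation of [6], which also appears in [1, 11]. The new step is Theorem 1, which passes to the unbounded squared loss at the cost of a constant factor, whatever the schedule.

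### 1.3 Notations

We use $\|\cdot\|$ for Euclidean and operator norms, $\preceq$ for the Loewner order and $\rho(\cdot)$ for the spectral radius. The letter $c$ denotes positive absolute constants. Unless stated otherwise, $M$ denotes constants depending only on $\bar m=m+\tilde m$ and on the size bound $K$ defined below. Both may change between occurrences. Neither depends on the schedule.

## 2 Preliminaries

### 2.1 System model and arrival schedules

Stack the two outputs, their noises and their output matrices into $y_k^{\rm c}$, $\bar v_k$ and $\bar C$. The vectors $x_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q)$ and $\bar v_k\sim\mathcal N(0,\bar R)$, $k\ge0$, are independent, and $\bar R\succ0$.

A *model* is a tuple $\theta=(A,\bar C,P_0,Q,\bar R)$. Its *size* is the least integer $K\ge\max(2,n)$ such that

$$
\|A\|,\|\bar C\|\le K,\qquad 0\preceq P_0,Q\preceq KI,\qquad K^{-1}I\preceq\bar R\preceq KI.\tag{2}
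$$

Let $\Theta_K$ be the set of models with $n=K$ that satisfy (2). It is a convex body of dimension $\nu\le3(K+\bar m)^2$. Padding with zeros represents every model of size at most $K$ in $\Theta_K$. We write $|\theta-\theta'|$ for the largest operator-norm distance between corresponding components.

The true model is $\theta_*$ and its size is $K_*$. Expectation under $\theta$ is $\mathbb E_\theta$, and $\mathbb E=\mathbb E_{\theta_*}$.

A *schedule* assigns to coordinate $j$ of $y_t^{\rm e}$ an arrival time

$$
\tau(t,j)\in\{t,t+1,\dots\}\cup\{\infty\}.
$$

Each measurement carries its index $(t,j)$. Before predicting $y_k$, the learner holds the vector $O_k$ consisting of $y_0,\dots,y_{k-1}$ and all external coordinates with $\tau(t,j)\le k-1$. Let $\mathcal F_k=\sigma(O_k)$, with $\mathcal F_0$ trivial.

The schedule is deterministic and need not be known in advance. Random schedules independent of the initial state and noises are covered by conditioning. The setting of [1] is $\tau(t,j)=t+d$.

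**Example 1.** Suppose that, for a long time, two external coordinates are never both delivered for the same $t$. The correlation of their noises then has no effect on the law of the data. If they later arrive together, the optimal predictor generally depends on that correlation. Thus a general schedule need not allow the model to be identified before it is needed. $\square$

### 2.2 Cooperative filtering and its regret

The optimal model-based predictor is $\hat y_k=\mathbb E[y_k\mid\mathcal F_k]$, with innovation $r_k=y_k-\hat y_k$. For online predictions $\tilde y_k$, define

$$
\mathcal R_N=\sum_{k=1}^N\big(\|y_k-\tilde y_k\|^2-\|y_k-\hat y_k\|^2\big),\qquad 
\mathcal L_N=\sum_{k=1}^N\|\tilde y_k-\hat y_k\|^2 .
$$

No warm-up period is excluded. Our main theorem needs one assumption on the dynamics.

**Assumption 1.** The true system satisfies $\rho(A)\le1$.

## 3 Comparing models with asynchronous observations

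Throughout this section, fix $K\ge K_*$ and put

$$
h=2K,\qquad \sigma^2=m(K+1)^{8K+3}.
$$

### 3.1 A moving average shared by two models

A single filter of the local output removes the long memory of both the true model and a given candidate.

**Lemma 1.** Let $\theta\in\Theta_K$, $k\ge1$ and $s=\max(k-h,0)$. There is a vector $u_k$, with $u_k-y_k$ a linear function of $y_0,\dots,y_{k-1}$, such that under both $\theta$ and $\theta_*$:

1. $u_k$ is centered Gaussian, is independent of $\mathcal F_s$, and has mean squared norm at most $\sigma^2$;
2. the conditional covariance of $y_k$ given $\mathcal F_k$ is at most $\sigma^2I$.

*Proof.* Let $\chi(z)=\sum_{i=0}^h\chi_iz^{h-i}$ be the product of the characteristic polynomials of the two state matrices. Its roots have modulus at most $K$, so $\chi_0=1$ and $\sum_i|\chi_i|\le(K+1)^h$.

Extend (1) to negative times by setting $w_{-1}=x_0$ and all other variables with negative index to zero. Put $u_k=\sum_{i=0}^h\chi_iy_{k-i}$. Under either model, with its own matrices,

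$$
y_{k-i}=CA^{h-i}x_{k-h}+\eta_i,\qquad \eta_i=v_{k-i}+\sum_{j=0}^{h-i-1}CA^jw_{k-i-1-j}.
$$

Since $\chi(A)=0$, we have $u_k=\sum_i\chi_i\eta_i$. This involves only noises with index at least $k-h$, so it is independent of $\mathcal F_s$. Each $\eta_i$ has mean squared norm at most $m(h+1)K^{2h+1}$, and Minkowski's inequality gives part 1.

The vectors $y_k$ and $u_k$ have the same conditional covariance given $\mathcal F_k$. Gaussian conditioning cannot increase a covariance, which gives part 2. $\square$

### 3.2 Prediction error and marginal likelihood

Let $p_\theta(O_k)$ be the density of the available data under $\theta$, and let $\hat y_k^\theta=\mathbb E_\theta[y_k\mid\mathcal F_k]$. For a probability measure $\pi$ on $\Theta_K$, define

$$
\Lambda_k(\theta)=\frac{p_\theta(O_k)}{p_{\theta_*}(O_k)},\qquad W_k=\int\Lambda_k^{1/4}\,d\pi,\qquad d\pi_k=\frac{\Lambda_k^{1/4}}{W_k}\,d\pi ,
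$$

with $\Lambda_0=1$. By Jensen's inequality, $(W_k)$ is a supermartingale with $W_0=1$. We measure the error of the tempered posterior $\pi_k$ by

$$
G_k=\log\int\exp\Big(\frac{\|\hat y_k^\theta-\hat y_k\|^2}{32\sigma^2}\Big)\,\pi_k(d\theta)\ \ge0 .
$$

**Theorem 1.** For every schedule and every prior $\pi$ on $\Theta_K$, the following statements hold.

1. For $k\ge1$ and $s=\max(k-h,0)$,
$$
\mathbb E[W_ke^{G_k}\mid\mathcal F_s]\le2W_s,\qquad \mathbb E[W_{k+1}e^{G_k/9}\mid\mathcal F_s]\le W_s.\tag{3}
$$
2. For $N\ge1$,
$$
\mathbb E\Big[W_N\exp\Big(\frac1{9(h+1)}\sum_{k=1}^NG_k\Big)\Big]\le2.\tag{4}
$$

*Proof.* We use three facts about a Gaussian vector $Y$.

- (G1) If $Y$ is centered and $\mathbb E\|Y\|^2\le\sigma^2$, then $\mathbb Ee^{\|Y\|^2/(4\sigma^2)}\le\sqrt2$.
- (G2) $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$.
- (G3) $\mathbb Ee^{-\|Y\|^2}\le(1+2\mathbb E\|Y\|^2)^{-1/2}$.

To check them, rotate to independent coordinates $Y_i\sim\mathcal N(\mu_i,\omega_i)$. Fact (G1) follows from $\prod_i(1-\omega_i/(2\sigma^2))\ge1/2$. Fact (G2) follows from $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$. For (G3), multiply the bounds

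$$
\mathbb Ee^{-Y_i^2}=(1+2\omega_i)^{-1/2}e^{-\mu_i^2/(1+2\omega_i)}\le(1+2\omega_i+2\mu_i^2)^{-1/2}.
$$

**Proof of Part 1.** Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. In Steps 1–3, fix $\theta$ and set

$$
\lambda=\frac{\Lambda_k}{\Lambda_s},\qquad X=\hat y_k^\theta-\hat y_k,\qquad \xi=\frac{\|X\|^2}{16\sigma^2},\qquad g=\min(1,\mathbb E_s\xi).
$$

We have $\mathbb E_s\lambda=1$. Since $X$ is a fixed linear function of $O_k$, it is Gaussian given $\mathcal F_s$.

**Step 1: an exponential moment.** Take $u_k$ from Lemma 1, and let $U=\mathbb E[u_k\mid\mathcal F_k]$ and $U^\theta=\mathbb E_\theta[u_k\mid\mathcal F_k]$. Then $X=U^\theta-U$. A change of measure, Jensen's inequality, Lemma 1 and (G1) give

$$
\mathbb E_s\big[\lambda e^{\|U^\theta\|^2/(4\sigma^2)}\big]
=\mathbb E_\theta\big[e^{\|U^\theta\|^2/(4\sigma^2)}\mid\mathcal F_s\big]
\le\mathbb E_\theta e^{\|u_k\|^2/(4\sigma^2)}\le\sqrt2 .
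$$

Likewise $\mathbb E_se^{\|U\|^2/(4\sigma^2)}\le\sqrt2$. Since $\xi\le(\|U^\theta\|^2+\|U\|^2)/(8\sigma^2)$, the Cauchy–Schwarz inequality yields

$$
\mathbb E_s[\lambda^{1/2}e^{\xi}]\le\sqrt2.\tag{5}
$$

**Step 2: the cost of an error.** By (5), $\mathbb E_s[\lambda^{1/4}e^{\xi/2}]\le2^{1/4}$. Using $e^{\xi/2}\le1+\frac\xi2e^{\xi/2}$, then Cauchy–Schwarz with (5), and finally (G2), we also get

$$
\mathbb E_s[\lambda^{1/4}e^{\xi/2}]\le1+\tfrac12\,2^{1/4}(\mathbb E_s\xi^2)^{1/2}\le1+2\,\mathbb E_s\xi .
$$

Together these give

$$
\mathbb E_s[\lambda^{1/4}e^{\xi/2}]\le\min(2,\,1+2g).\tag{6}
$$

**Step 3: the likelihood lost through an error.** The quantity $\mathbb E[(\Lambda_{k+1}/\Lambda_k)^{1/2}\mid\mathcal F_k]$ is the Hellinger affinity $\int\sqrt{pp'}$ of the two conditional densities of the data arriving at time $k$. By Cauchy–Schwarz, it can only increase when we pass to the marginals of $y_k$.

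These marginals are Gaussian, with means differing by $X$. Their average covariance $\bar\Sigma$ is at most $\sigma^2I$ by Lemma 1. Their affinity is therefore at most

$$
\exp\big(-\tfrac18X^{\mathsf T}\bar\Sigma^{-1}X\big)\le e^{-2\xi}.
$$

Jensen's inequality gives $\mathbb E[(\Lambda_{k+1}/\Lambda_k)^{1/4}\mid\mathcal F_k]\le e^{-\xi}$. By Cauchy–Schwarz, $\mathbb E_s\lambda^{1/2}\le1$ and (G3),

$$
\mathbb E_s\big[(\Lambda_{k+1}/\Lambda_s)^{1/4}\big]\le\mathbb E_s[\lambda^{1/4}e^{-\xi}]\le(\mathbb E_se^{-2\xi})^{1/2}\le(1+4g)^{-1/4}\le1-\frac g4.\tag{7}
$$

The last step holds on $[0,1]$ by convexity, because $5^{-1/4}<3/4$.

**Step 4: averaging over models.** The measure $\pi_s$ is $\mathcal F_s$-measurable, and

$$
\frac{W_ke^{G_k}}{W_s}=\int\lambda^{1/4}e^{\xi/2}\,d\pi_s,\qquad \frac{W_{k+1}}{W_s}=\int(\Lambda_{k+1}/\Lambda_s)^{1/4}\,d\pi_s .
$$

The first inequality in (3) now follows from (6). For the second, put $\bar g=\int g\,d\pi_s$. Using $e^{G_k/9}\le\frac19e^{G_k}+\frac89$, the bound $\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k$, and (6)–(7), we obtain

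$$
\frac{\mathbb E_s[W_{k+1}e^{G_k/9}]}{W_s}\le\frac19(1+2\bar g)+\frac89\Big(1-\frac{\bar g}4\Big)=1.
$$

**Proof of Part 2.** Let $k_1<\dots<k_l$ be the members of one residue class modulo $h+1$ in $\{1,\dots,N\}$. We claim that

$$
\mathbb E\Big[W_N\exp\Big(\frac19\sum_{i=1}^lG_{k_i}\Big)\Big]\le2 .
$$

This is clear for an empty class. Otherwise $k_{i+1}-h=k_i+1$, so the second inequality in (3) can be applied successively, from the last index to the first.

If $k_l<N$, first use $\mathbb E[W_N\mid\mathcal F_{k_l+1}]\le W_{k_l+1}$, and the iteration gives the bound $1$. If $k_l=N$, handle the last index by $e^{G_N/9}\le e^{G_N}$ and the first inequality in (3), which gives the bound $2$. Hölder's inequality over the $h+1$ classes proves (4). $\square$

**Remark 1.** Hellinger distances control only errors truncated at a constant. Restoring the full error through a uniform Gaussian tail bound would cost another factor $\log N$. Step 1 avoids this loss by bounding each model's conditional mean under that model's own law. The number, age and order of the external measurements play no role in that step.

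## 4 Model-free Cooperative Filtering with Arbitrary Arrivals

### 4.1 Model-free algorithm design

The true density cancels in the definition of $\pi_k$, so the learner can form this measure.

> **Algorithm 1: Tempered cooperative filtering**
>
> **Input:** an integer $K\ge2$. Let $\pi$ be uniform on $\Theta_K$.
>
> For $k=1,2,\dots$:
> 1. Form $\pi_k(d\theta)\propto p_\theta(O_k)^{1/4}\,\pi(d\theta)$.
> 2. Predict $\tilde y_k=\int\hat y_k^\theta\,\pi_k(d\theta)$.
> 3. Observe $y_k$ and any external measurements that arrive.

For each $\theta$, the density $p_\theta(O_k)$ is Gaussian and $\hat y_k^\theta$ is an ordinary Gaussian conditional mean. The algorithm needs neither $N$ nor $\delta$. Section 6 treats the choice of $K$ and the cost of the integrals.

### 4.2 Optimal regret against the optimal cooperative predictor

**Theorem 2 (main result).** Suppose Assumption 1 holds, and run Algorithm 1 with $K\ge K_*$. For every schedule and every $\delta\in(0,1)$, with probability at least $1-\delta$,

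$$
\mathcal R_N\le M\log\frac{2N}{\delta}\qquad\text{for all }N\ge1 .
$$

One can take $M=\bar m^4K^{cK}$. The same statement holds if the benchmark $\hat y_k$ is replaced by any fixed sequence of $\mathcal F_k$-measurable predictors.

The last sentence covers the steady-state benchmark of [1]. For a constant delay, Theorem 2 therefore replaces $\operatorname{poly}(d,\log(1/\delta))\log^3N$ by $O(\log N+\log(1/\delta))$. The constant involves no stability margin of the optimal filter, although it is exponential in $K\log K$.

Integrating over $\delta$ gives $\mathbb E\mathcal R_N\le M\log 2N$. This order cannot be improved.

**Theorem 3.** Consider the scalar systems with $A=a\in[0,2^{-11}]$, $C=C^{\rm e}=P_0=Q=1$ and $\bar R=I$. For every schedule, every $N\ge2$ and every online predictor, even a randomized one that knows the schedule,

$$
\sup_a\mathbb E_a\mathcal R_N\ge c\log N .
$$

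These systems have size $2$ and satisfy the hypotheses of [1, Theorem 2]. Lower bounds of this order are classical for a single stream [13]. Appendix B gives a two-point argument that is uniform over schedules.

### 4.3 Proof of Theorem 2

We need a standard martingale bound and a lower bound on $W_N$.

**Lemma 2.** If each $b_k\in\mathbb R^m$ is $\mathcal F_k$-measurable, then with probability at least $1-\delta$,

$$
2\sum_{k=1}^Nr_k^{\mathsf T}b_k\le\frac12\sum_{k=1}^N\|b_k\|^2+4\sigma^2\log\frac1\delta\qquad\text{for all }N.
$$

The $b_k$ may also depend on randomness independent of the system.

*Proof.* By Lemma 1, $r_k$ is conditionally centered Gaussian with covariance at most $\sigma^2I$. Hence

$$
\exp\sum_{k\le N}\Big(\frac{r_k^{\mathsf T}b_k}{2\sigma^2}-\frac{\|b_k\|^2}{8\sigma^2}\Big)
$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. $\square$

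**Lemma 3.** Suppose Assumption 1 holds. Put $\epsilon_N=\bar m^{-1}(2KN)^{-9K}$ and $\mathcal B_N=\{\theta\in\Theta_K:|\theta-\theta_*|\le\epsilon_N\}$. For every prior and every schedule,

$$
\mathbb E[1/W_N]\le2/\pi(\mathcal B_N).
$$

The proof is in Appendix A.

**Proof of Theorem 2.** Apply Markov's inequality to (4) and to Lemma 3, with failure probability $\delta/(8N^2)$ each, and take a union bound over $N$. With probability at least $1-\delta/2$,

$$
\sum_{k=1}^NG_k\le9(h+1)\Big(\log\frac1{\pi(\mathcal B_N)}+2\log\frac{16N^2}\delta\Big)\qquad\text{for all }N.\tag{8}
$$

The convex set $\Theta_K$ has diameter at most $2K$. Shrinking it about $\theta_*$ by the factor $\epsilon_N/(2K)$ shows that $\pi(\mathcal B_N)\ge(\epsilon_N/(2K))^\nu$. Also, Jensen's inequality gives

$$
\|\tilde y_k-\hat y_k\|^2\le32\sigma^2G_k.\tag{9}
$$

Thus $\mathcal L_N\le\bar m^4K^{cK}\log(2N/\delta)$ for all $N$ on the event (8). By Lemma 2, with probability at least $1-\delta/2$,

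$$
\mathcal R_N=\mathcal L_N+2\sum_{k=1}^Nr_k^{\mathsf T}(\hat y_k-\tilde y_k)\le\frac32\mathcal L_N+4\sigma^2\log\frac2\delta\qquad\text{for all }N.\tag{10}
$$

This proves the first claim.

For another benchmark $y_k'$, put $b_k=y_k'-\hat y_k$. Then $\|y_k-\hat y_k\|^2-\|y_k-y_k'\|^2=2r_k^{\mathsf T}b_k-\|b_k\|^2$. By Lemma 2, with probability at least $1-\delta$ and for all $N$,

$$
\sum_{k=1}^N\big(\|y_k-\hat y_k\|^2-\|y_k-y'_k\|^2\big)\le-\frac12\sum_{k=1}^N\|b_k\|^2+4\sigma^2\log\frac1\delta.\tag{11}
$$

Add this to the first claim and rescale $\delta$. $\square$

## 5 Performance Improvement over the Local Optimal Predictor

Let $\check y_k=\mathbb E[y_k\mid y_0,\dots,y_{k-1}]$, and let $\tilde{\mathcal R}_N$ be the regret against $\check y_k$. If the model were known, the external data would reduce the expected loss by

$$
\Gamma_N=\sum_{k=1}^N\mathbb E\|\hat y_k-\check y_k\|^2 .
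$$

**Corollary 1.** In the setting of Theorem 2, with probability at least $1-\delta$,

$$
\tilde{\mathcal R}_N\le-\frac14\Gamma_N+M\log\frac{2N}\delta\qquad\text{for all }N\ge1.
$$

*Proof.* Put $\check r_k=y_k-\check y_k$ and $b_k=\check y_k-\hat y_k=r_k-\check r_k$. Each of $(r_k)$ and $(\check r_k)$ is a sequence of independent Gaussian vectors with covariances at most $\sigma^2I$. For $\check r_k$, this uses Lemma 1 with the schedule that delivers nothing.

Hence the centered Gaussian vector $b=(b_1,\dots,b_N)$ has covariance eigenvalues $\omega_i\le4\sigma^2$, with sum $\Gamma_N$. Since $\log(1+x)\ge x/2$ on $[0,1]$,

$$
\mathbb Ee^{-\|b\|^2/(8\sigma^2)}=\prod_i\Big(1+\frac{\omega_i}{4\sigma^2}\Big)^{-1/2}\le e^{-\Gamma_N/(16\sigma^2)} .
$$

By Markov's inequality and a union bound, $\|b\|^2\ge\Gamma_N/2-8\sigma^2\log(2N^2/\delta)$ for all $N$, with probability at least $1-\delta$. Combine this with (11) and Theorem 2, and rescale $\delta$. $\square$

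The comparison in [1, Theorem 3] has a fluctuation term of order at least $\sqrt N$. Corollary 1 needs only a logarithmic gain $\Gamma_N$, so it also applies when useful packets are rare.

## 6 Parameter Tuning and Computation

### 6.1 Removing the size parameter

Let $\pi^K$ be uniform on $\Theta_K$, and let $\tilde y_k^K$ be the prediction of Algorithm 1 with input $K$. At time $k$, predict $\tilde y_k^K$ for the smallest $K\ge2$ that maximizes

$$
\log\int p_\theta(O_k)^{1/4}\,\pi^K(d\theta)-e^{K^2}\log 2k .\tag{12}
$$

A maximizer exists because $p_\theta(O_k)\le K^{\bar mk/2}$ on $\Theta_K$.

**Theorem 4.** Under Assumption 1, for every schedule and every $\delta\in(0,1)$, rule (12) satisfies, with probability at least $1-\delta$,

$$
\mathcal R_N\le M\log\frac2\delta\,\log\frac{2N}\delta\qquad\text{for all }N\ge1,
$$

where $M$ depends only on $K_*$ and $\bar m$.

*Proof.* Let $a_K$ be the value of $288(h+1)\sigma^2$ for the size bound $\max(K,K_*)$. Theorem 1 allows any prior, so it applies to $\pi^K$ even when $K<K_*$. With (9), it gives $\mathbb E[W_N^K\exp(\mathcal L_N^K/a_K)]\le2$.

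By this bound, Lemma 3 and Markov's inequality, with probability at least $1-\delta/2$ we have, for all $N$ and $K$,

$$
\log W_N^K+\frac{\mathcal L_N^K}{a_K}\le\log\frac{2^{K+3}N^2}\delta,\qquad -\log W_N^{K_*}\le M\log\frac{2N}\delta .
$$

Suppose $K$ is selected at time $N$. Comparing its score (12) with that of $K_*$, and using $K\log2\le\frac12e^{K^2}\log2N$, we obtain

$$
\frac{\mathcal L_N^K}{a_K}+\frac12e^{K^2}\log2N\le M\log\frac{2N}\delta .
$$

In particular $e^{K^2}\le M\log(2/\delta)$, and therefore

$$
\mathcal L_N^K\le Ma_Ke^{-K^2}\log\frac2\delta\,\log\frac{2N}\delta .
$$

Apply this to each $K$ at the last time up to $N$ at which it is selected, and sum over $K$. The series $\sum_Ka_Ke^{-K^2}$ converges, so we obtain the required bound for $\mathcal L_N$. Now use (10). $\square$

### 6.2 Polylogarithmic computation per step

We count arithmetic operations and comparisons on real numbers, and draws of uniform random numbers. The two extra hypotheses below are also assumed in [1].

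**Theorem 5.** Suppose Assumption 1 holds, $(A,C)$ is detectable and $Q\succ0$. There is a randomized online algorithm with a single parameter $K$, and a number $K_0$ depending only on the system, with the following property. For $K\ge K_0$, every schedule and every $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $N\ge1$:

1. $\mathcal R_N\le M\log(2N/\delta)$;
2. the first $N$ predictions take at most $N\,(M\log(2N/\delta))^M$ operations.

The algorithm maintains a polynomial approximation of the log-likelihood and samples one model per step. Appendix C gives the construction and the proof.

## 7 Conclusion

For systems of bounded size, the optimal regret of model-free cooperative filtering has order $\log N$, and one constant serves for all patterns of delay, reordering and loss. The analysis requires a complete local stream and a schedule independent of the noise. It leaves open data-dependent schedules, the sharp dependence on the system size, and whether an algorithm as cheap as recursive least squares can attain the same guarantee.

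## Appendix A. Proof of Lemma 3

**Matrix powers.** Put $b=(2KN)^K$. In a complex Schur basis, $A=D+T$, where $D$ is diagonal, $\|D\|\le1$, and $T$ is strictly upper triangular with $\|T\|\le K+1$. Any product of $D$'s and $T$'s with at least $K$ factors $T$ vanishes. Hence

$$
\|A^j\|\le\sum_{i<K}\binom ji(K+1)^i\le(1+j(K+1))^K\le b\qquad(j\le N).\tag{13}
$$

Let $\theta\in\mathcal B_N$ have state matrix $A'$. Note that $\epsilon_N=1/(\bar mb^9)\le1/(2Nb)$. The identity $A'^j-A^j=\sum_{i<j}A^{j-1-i}(A'-A)A'^i$ gives, by induction on $j\le N$,

$$
\|A'^j\|\le2b,\qquad\|A'^j-A^j\|\le2Nb^2\epsilon_N .
$$

**Covariances.** Each block of the covariance of $(y_0^{\rm c},\dots,y_{N-1}^{\rm c})$ is a sum of at most $N$ products $\bar CA^iP(A^j)^{\mathsf T}\bar C^{\mathsf T}$ with $P\in\{P_0,Q\}$, plus possibly $\bar R$. Each of the five factors has norm at most $2b$, and changes by at most $2Nb^2\epsilon_N$ between $\theta_*$ and $\theta$. So the whole covariance changes in norm by at most

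$$
N\big(5N(2b)^4\cdot2Nb^2+1\big)\epsilon_N\le161N^3b^6\epsilon_N\le\frac1{2\bar mNK}.
$$

The covariances $\Sigma$ and $\Sigma_\theta$ of $O_N$ are principal submatrices, of dimension at most $\bar mN$, and $\Sigma\succeq K^{-1}I$. With $\varepsilon=1/(2\bar mN)$, it follows that $(1-\varepsilon)\Sigma\preceq\Sigma_\theta\preceq(1+\varepsilon)\Sigma$.

**Likelihoods.** Let $V=O_N^{\mathsf T}\Sigma^{-1}O_N$, a chi-squared variable with at most $\bar mN$ degrees of freedom. For all $\theta\in\mathcal B_N$,

$$
-\log\Lambda_N(\theta)\le\frac{\bar mN}2\log(1+\varepsilon)+\frac12\Big(\frac1{1-\varepsilon}-1\Big)V\le\frac14+\varepsilon V .
$$

Therefore $1/W_N\le\pi(\mathcal B_N)^{-1}\exp\big(\frac1{16}+\frac V{8\bar mN}\big)$. By (G1), the exponential has expectation at most $e^{1/16}\sqrt2<2$. $\square$

## Appendix B. Proof of Theorem 3

Put $a_0=2^{-11}$ and fix $k\ge1$. The vector $(x_0,\dots,x_k)$ is $T_a=(I-aJ)^{-1}$ applied to a standard Gaussian vector, where $J$ is the shift matrix. For $a,a'\in[0,a_0]$, we have $\|T_a\|\le2$ and $\|T_a-T_{a'}\|\le4|a-a'|$.

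Up to ordering, the covariance of $(O_k,y_k)$ is a principal submatrix of

$$
I+\begin{bmatrix}1&1\\1&1\end{bmatrix}\otimes T_aT_a^{\mathsf T}.
$$

It therefore lies between $I$ and $9I$, and it is $32$-Lipschitz in $a$.

**The predictors are separated.** Let $\Sigma_a=\operatorname{Cov}_a(O_k)$, $\gamma_a=\operatorname{Cov}_a(O_k,y_k)$ and $g_a=\Sigma_a^{-1}\gamma_a$, so that $\hat y_k^a=g_a^{\mathsf T}O_k$. Since $\gamma_0=0$, we have $\|g_a\|\le32a_0$.

The entry of $\gamma_a$ corresponding to $y_{k-1}$ is $a+a^3+\dots+a^{2k-1}$, so $\|\gamma_a-\gamma_{a'}\|\ge|a-a'|$. The identity

$$
\Sigma_a(g_a-g_{a'})=\gamma_a-\gamma_{a'}-(\Sigma_a-\Sigma_{a'})g_{a'}
$$

then gives

$$
\|g_a-g_{a'}\|\ge\frac{(1-1024a_0)|a-a'|}9=\frac{|a-a'|}{18}.
$$

Under $a$, the difference $\hat y^a_k-\hat y_k^{a'}$ is thus centered Gaussian with standard deviation at least $|a-a'|/18$. Its absolute value exceeds $|a-a'|/36$ with probability at least $1/2$.

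**The laws are close.** Take $a\le a_0/2$ and $a'=a+\Delta$, where $\Delta=a_0/(2\sqrt k)$. The matrix $\Sigma_a^{-1}\Sigma_{a'}$ has at most $2k$ eigenvalues $1+\mu_i$, with $|\mu_i|\le32\Delta$. The relative entropy of the law of $O_k$ under $a'$ with respect to its law under $a$ is

$$
\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le1024k\Delta^2=2^{-14}.
$$

By Pinsker's inequality, the total variation distance is below $1/4$.

**Averaging.** Let $\phi_k(a)=\mathbb E_a(\tilde y_k-\hat y_k^a)^2$. Since $(z-u)^2+(z-u')^2\ge(u-u')^2/2$ for every $z$,

$$
\phi_k(a)+\phi_k(a')\ge\frac12\int(\hat y_k^a-\hat y_k^{a'})^2\min(p_a,p_{a'})\ge\frac18\Big(\frac\Delta{36}\Big)^2 .
$$

Integrating over $a\in[0,a_0/2]$ shows that the average of $\phi_k$ on $[0,a_0]$ is at least $c/k$. Finally, $\mathbb E_a\mathcal R_N=\sum_{k\le N}\phi_k(a)$. $\square$

## Appendix C. Proof of Theorem 5

### C.1 Models with a stable local observer

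Let $\Xi$ be the convex body of tuples $\vartheta=(F,L,\bar C,P_0,Q,\bar R)$ with state dimension $K$ and

$$
\|F\|\le1-\tfrac1K,\qquad\|L\|,\|\bar C\|\le K,\qquad0\preceq P_0\preceq KI,\qquad K^{-1}I\preceq Q,\bar R\preceq KI .
$$

The tuple represents the model with $A=F+LC$.

By detectability, the true $A-LC$ has norm below one for some $L$, in a suitable basis. Append unobserved white-noise states of unit variance. This represents the true system in $\Xi$ for all $K\ge K_0$.

Use the uniform prior on $\Xi$. The map from $\Xi$ to $\Theta_{K^2+1}$ is Lipschitz, so convexity gives $\pi(\mathcal B_N)\ge(2N)^{-M}$ for the size bound $K^2+1$. We take $h$ and $\sigma$ for this size bound. By (8), with probability at least $1-\delta$,

$$
\sum_{k=1}^NG_k\le M\log(2N/\delta)\qquad\text{for all }N.\tag{14}
$$

### C.2 A polynomial approximation of the likelihood

**Residuals.** Define $\check x_t=\sum_{j<t}F^jLy_{t-1-j}$ and $e_t=y_t^{\rm c}-\bar C\check x_t$. Under $\vartheta$,

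$$
e_t=\bar v_t+\bar CF^tx_0+\sum_{j<t}\bar CF^j(w_{t-1-j}-Lv_{t-1-j}).\tag{15}
$$

The covariance of $(e_0,\dots,e_k)$ has spectrum in $[1/\alpha,\alpha]$ for a constant $\alpha=\alpha(K)>1$. The upper bound follows from $\sum_j\|F^j\|\le K$. For the lower bound, the independent pairs $(w_t-Lv_t,\bar v_t)$ have covariance at least $K^{-1}(K+1)^{-2}I$. In (15), their second components enter through the identity matrix.

Let $e$ collect the residual coordinates with the same indices as $O_k$. Let $\Omega$ be its covariance under $\vartheta$, and let $\gamma$ be its covariance with the local part of $e_k$. All earlier local outputs are available, so the map $O_k\mapsto e$ is triangular with unit diagonal. Hence

$$
\log p_\vartheta(O_k)=\text{const}-\tfrac12\log\det\Omega-\tfrac12e^{\mathsf T}\Omega^{-1}e,\qquad\hat y_k^\vartheta=C\check x_k+\gamma^{\mathsf T}\Omega^{-1}e .
$$

**Truncation.** For an integer $\ell$, delete the powers $F^j$ with $j>\ell$ from the definition of $\check x_t$, obtaining $\check x'_t$ and $e'$. Delete them also from (15) when computing covariances, obtaining $\Omega'$ and $\gamma'$. The spectral bounds hold for $\Omega'$ by the same argument. Thus $B=I-\Omega'/\alpha$ has norm at most $1-\alpha^{-2}$. Set

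$$
f_k=\frac18\sum_{j=1}^\ell\frac{\operatorname{tr}B^j}j-\frac1{8\alpha}\sum_{j=0}^\ell e'^{\mathsf T}B^je',\qquad
q_k=C\check x_k'+\frac1\alpha\sum_{j=0}^\ell\gamma'^{\mathsf T}B^je' .
$$

These are polynomials in $\vartheta$ of degree $O(\ell^2)$. With $H_k=2k+\|O_k\|^2$, we have $|f_k|\le MH_k$ on $\Xi$.

Summing geometric tails gives

$$
\|\Omega-\Omega'\|+\|\gamma-\gamma'\|\le M\exp(-\ell/M),\qquad\|e-e'\|+\|\check x_k-\check x_k'\|\le M\exp(-\ell/M)\|O_k\| .
$$

Now use the power series of $\log\det(I-B)$ and $(I-B)^{-1}$. Uniformly on $\Xi$, the polynomial $f_k$ differs from $\frac14\log p_\vartheta(O_k)$ by a constant plus an error of at most $M\exp(-\ell/M)H_k$. The same bound holds for $\|q_k-\hat y_k^\vartheta\|$.

Let $\ell$ be the least power of two exceeding a sufficiently large multiple $M\log H_k$. Both errors are then at most $1/k$.

**Updating.** Expand $f_k$ as a sum over walks of length at most $\ell$ on the indices of $O_k$. An entry of $B$ vanishes if its time stamps differ by more than $\ell+1$. Adding a measurement changes no existing entry of $B$ or $e'$.

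The new terms are therefore exactly the walks through the new index, and they stay within $\ell(\ell+1)$ time steps of its stamp. Their sum is found by evaluating the formula for $f_k$ on this window, with and without the new index. The window has $O(\bar m\ell^2)$ indices and the number of variables is fixed, so this takes $\ell^M$ operations. The same bound holds for $q_k$, which uses only the last $O(\ell^2)$ time steps.

When $\ell$ increases, rebuild $f_k$ from the stored data. There are at most $\bar mN$ scalar measurements, and $\ell$ at least doubles at each rebuild. The total cost up to time $N$ is at most $N(M\log H_N)^M$.

### C.3 Sampling

We use two standard results [19, Chapters 5, 13 and 14].

- *Thom's lemma.* If a finite family of univariate real polynomials is closed under differentiation, the set where its members have prescribed signs is empty, a point or an interval.
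- *Algorithms in fixed dimension.* For a fixed number of variables, one can list the sign patterns realized by a polynomial family, and eliminate quantifiers from a formula, in a number of operations polynomial in the input length and the degrees.

**Lemma 4.** Fix $D$. Let $S\subseteq[0,1]^D$ be given by a quantifier-free formula of length and degree at most $\Delta$, and let $0<\epsilon<1/2$. There is a set $S'\subseteq S$ with

$$
\operatorname{vol}S'\ge4^{-D}\operatorname{vol}S-\epsilon
$$

whose volume can be computed in $\operatorname{poly}(\Delta,\log(1/\epsilon))$ operations. If this volume is positive, a uniform sample from $S'$ can be drawn at the same cost.

*Proof.* The case $D=0$ is trivial. For $D\ge1$, add to the defining polynomials all their derivatives in the last variable. Partition $S$ into its $J$ sign classes $T$. By Thom's lemma, every fiber $T_x$ in the last variable is connected.

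For $1\le j\le b=\lceil\log_2(2J/\epsilon)\rceil$, let $T^j$ be the set of $x$ whose fiber has length in $(2^{-j},2^{1-j}]$. The length exceeds $l$ exactly when the fiber contains two points more than $l$ apart. Quantifier elimination therefore gives a description of $T^j$ of polynomial size. By induction, with tolerance $\epsilon/(2Jb)$, we obtain subsets $U_{T,j}\subseteq T^j$.

For $x\in U_{T,j}$, find by bisection the least multiple $u$ of $2^{-j-1}$ such that $T_x$ has a point at most $u$. Then $I(x)=(u,u+2^{-j-1})\subseteq T_x$. Let $S'$ be the disjoint union, over $(T,j)$, of the sets $\{(x,z):x\in U_{T,j},\ z\in I(x)\}$. Then

$$
\operatorname{vol}S'=\sum_{T,j}2^{-j-1}\operatorname{vol}U_{T,j}\ge4^{-D}(\operatorname{vol}S-J2^{-b})-\frac\epsilon2\ge4^{-D}\operatorname{vol}S-\epsilon .
$$

To sample, choose $(T,j)$ in proportion to its summand. Then draw $x$ uniformly from $U_{T,j}$ and $z$ uniformly from $I(x)$. $\square$

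Rescale $\Xi$ into $[0,1]^D$, where $D=\dim\Xi$. Write $f=f_k$, let $\Delta\ge1$ bound its degree, and let $H=MH_k\ge1$ bound $|f|$. Find $j_0=\lfloor\max_\Xi f\rfloor$ by bisection and quantifier elimination.

A polynomial of degree at most $\Delta$ that is bounded by $H$ on $[0,1]$ has derivative bounded by $2\Delta^2H$ there (A. Markov's inequality). Applied along segments from a maximizer, this shows that $f\ge j_0-1$ on a subset of $\Xi$ of volume $v=(2\Delta^2H)^{-D}\operatorname{vol}\Xi$. So

$$
Z:=\int_\Xi e^f\ge e^{j_0-1}v .
$$

Consider the level sets $S_j=\{\vartheta\in\Xi:j\le f<j+1\}$ for integers $j$ with $j_0-\lceil\log(2e/v)\rceil\le j\le j_0$. They carry at least half of $Z$, so $\sum_je^j\operatorname{vol}S_j\ge Z/(2e)$. Lemma 4 with $\epsilon=4^{-D}v/(8e^2)$ gives subsets $S_j'$ such that

$$
\sum_je^j\operatorname{vol}S_j'\ge4^{-D}Z/(4e).
$$

Draw $\vartheta_k$ from the law $\mu_k$ with density proportional to $\sum_je^j\mathbf 1_{S'_j}$. This takes $(M\log H_k)^M$ operations. Since $\sum_je^j\mathbf 1_{S'_j}\le e^f$, and the approximation error of $f$ is at most one,

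$$
\mu_k\le\kappa\,\pi_k,\qquad\kappa=4^{D+1}e^3.\tag{16}
$$

The algorithm predicts $\tilde y_k=q_k(\vartheta_k)$.

### C.4 Regret and total cost

Let $Y_k(\vartheta)=\|\hat y_k^\vartheta-\hat y_k\|^2/(32\sigma^2)$. By convexity and (16),

$$
\int e^{Y_k/\kappa}\,d\mu_k\le1+\frac1\kappa\int(e^{Y_k}-1)\,d\mu_k\le\int e^{Y_k}\,d\pi_k=e^{G_k}.
$$

Given the whole output trajectory, the draws $\vartheta_k$ are independent. Ville's inequality therefore gives, with probability at least $1-\delta$,

$$
\sum_{k=1}^NY_k(\vartheta_k)\le\kappa\Big(\sum_{k=1}^NG_k+\log\frac1\delta\Big)\qquad\text{for all }N.
$$

Also $\|\tilde y_k-\hat y_k\|^2\le64\sigma^2Y_k(\vartheta_k)+2/k^2$. Together with (14) and (10), this proves the regret bound.

Finally, (13) implies $\mathbb EH_N\le(2N)^M$. By Markov's inequality and a union bound, $H_N\le(2N)^M/\delta$ for all $N$, with probability at least $1-\delta$. The operation counts in C.2 and C.3 then give the second claim. Rescaling $\delta$ completes the proof. $\square$
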